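\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Large and moderate deviations for nonlinear statistics of INAR$(\infty)$ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
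\maketitle

\begin{abstract}
In this paper, we determine the large and moderate deviations of $\sum_{t\le n}\Phi(X_t,\dots,X_{t-p})$, where $X$ is a subcritical INAR$(\infty)$ process with empty history and $\Phi$ is a vector-valued function asymptotic to a continuous homogeneous function of degree $d>1$. We assume exponential moments and a regularity condition on the tails, but no rate of decay of the memory. Deviations of size $\sqrt n\ll c_n\ll n^{d/(2d-1)}$ have a Gaussian rate function. Larger deviations of polynomial size have speed $c_n^{1/d}$, and their rate function is the cost of a bounded number of bursts. At the threshold, the rate function is the infimal convolution of the two. The burst rate function is nondegenerate when the leading part of $\Phi$ does not vanish on the diagonal, except for a single Bernoulli thinning with superexponential immigration tails. The classical Poisson INAR(1) process is such an exception. For it, and for the same $\Phi$, we find the speed $n^{1/d}(\log n)^{1-1/d}$ and the rate function in closed form. At fixed levels in $(0,1)$, least squares overestimates its thinning parameter at speed $\sqrt{n\log n}$ and underestimates it at speed $\sqrt n\log n$.
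\end{abstract}

\section{Introduction}

Statistical inference for integer-valued time series rests largely on sample moments. The standard models are the integer-valued autoregressions, introduced in order one by \cite{McKenzie} and \cite{AlOsh}. \cite{DuLi} studies the model of order $p$ with independent thinnings, and \cite{Kirchner} studies the model of infinite order and its relation to Hawkes processes. These models are commonly fitted by the Yule--Walker equations or by conditional least squares; see \cite{WangDuanHe} for the infinite order case. They are checked through sample autocorrelations, dispersion indices and higher cumulants. All of these statistics are built from superlinear functions of the counts.

It is natural to ask how often such a statistic is far from its limit. For the Gaussian AR(1) process, \cite{BGR} proves large deviation principles with speed $n$ for both estimators. For counts, the results known to us concern linear statistics or bounded intensities. \cite{Yu} treats the total count of a subcritical Galton--Watson process with immigration, and \cite{Wang} that of a discrete-time marked Hawkes process. \cite{Yao}, which is the starting point of this paper, studies the total count of an INAR$(\infty)$ process with general offspring laws. \cite{ChengWang} obtains process-level large deviations for discrete-time nonlinear Hawkes processes with bounded rates. In continuous time, \cite{WangZhu} proves moderate deviations for the count of a nonlinear Hawkes process.

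Superlinear statistics behave differently. Already with Poisson immigration, $X_t^2$ has no exponential moment, so the G\"artner--Ellis theorem cannot be applied to the sample variance. For sums of independent variables with stretched exponential tails, \cite{Nagaev} finds a Gaussian regime, a regime governed by one large summand, and a transition between them; see also \cite{BKLP}. \cite{BBRZ} and \cite{BBLZ} prove large deviations with sublinear speed for additive functionals of reflected random walks and of one-dimensional diffusions, by cutting the path into regeneration cycles. For the Ornstein--Uhlenbeck process, \cite{NT} and \cite{Smith} derive the sublinear speed and the transition by physical arguments. \cite{MPR} proves Gaussian moderate deviations under quantitative mixing conditions. An INAR$(\infty)$ process is not Markovian and its correlations need only be summable, so neither regeneration nor such mixing conditions are available in general.

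We consider the INAR$(\infty)$ process with empty history. That is, $X_t=0$ for $t\le0$, and
\begin{equation}\label{model}
X_t=\varepsilon_t+\sum_{k=1}^{t-1}\sum_{l=1}^{X_{t-k}}\xi_l^{(t,k)},\qquad t\ge1.
\end{equation}
The variables $\varepsilon_t$ and $\xi_l^{(t,k)}$ take values in $\{0,1,\dots\}$, are all independent, and are distributed as $\varepsilon$ and $\xi_k$ respectively. Thus an individual born at time $s$ has $\xi_k$ children at time $s+k$, independently over $k$. Fix $p\ge0$, write $\bX_t=(X_t,\dots,X_{t-p})$, and let
\begin{equation}
S_n=\sum_{t=1}^n\Phi(\bX_t),
\end{equation}
where $\Phi$ takes values in $\R^q$ and is asymptotically homogeneous of a real degree $d>1$. This includes every polynomial of degree at least two.

Under subcriticality and the tail conditions of Assumption~\ref{ass}, we prove a full large deviation principle for $(S_n-\E S_n)/c_n$ for polynomially bounded $c_n\gg\sqrt n$ below, at and above the threshold $n^{d/(2d-1)}$. Above the threshold, we also describe the path conditioned on a deviation. It follows that small fixed errors of the Yule--Walker and least squares estimators have probabilities whose logarithms are of exact order $\sqrt n$, outside one exceptional class of models. That class contains the Poisson INAR(1) process, which we solve separately and explicitly. We do not determine the true speeds for the other exceptional models, and we do not treat a stationary start.

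The proofs use the cluster representation, which goes back to \cite{HawkesOakes}. Regeneration is replaced by a swap of clusters, which makes the Gaussian part of $S_n$ nearly independent of any bounded set of coordinates. Bursts are located by a concentration-compactness argument in the spirit of \cite{Lions} and \cite{MV}. The deviation theorems of \cite{Yao} are stated under second moment conditions, although their proofs use moment generating functions. We assume exponential moments explicitly and do not rely on those theorems.

Section~\ref{sec:main} contains the statements: large deviations in Section~\ref{sec:LD}, moderate deviations in Section~\ref{sec:MD}, the estimators in Section~\ref{sec:est}, and the Poisson INAR(1) process in Section~\ref{sec:poi}. Section~\ref{sec:proofs} gives the proofs in the same order and ends with the technical lemmas.

\section{Main Results}\label{sec:main}

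We first fix the terminology and the assumptions.

\textbf{Large deviation principles.}
As in \cite{DZ}, random vectors $V_n$ satisfy a large deviation principle (LDP) with speed $a_n\to\infty$ and good rate function $I$ if $I$ has compact level sets and, for every Borel set $F$,
\[
-\inf_{F^o}I\le\liminf_{n\to\infty}\frac1{a_n}\log\PP(V_n\in F)\le\limsup_{n\to\infty}\frac1{a_n}\log\PP(V_n\in F)\le-\inf_{\overline F}I .
\]
Events $E_n$ are \emph{negligible} at speed $a_n$ if $a_n^{-1}\log\PP(E_n)\to-\infty$. Two sequences $V_n,V_n'$ are \emph{exponentially equivalent} if $\{|V_n-V_n'|>\delta\}$ is negligible for every $\delta>0$. In that case an LDP with a good rate function passes from one to the other \cite[Theorem 4.2.13]{DZ}. We write $a_n\ll b_n$ for $a_n=o(b_n)$.

\textbf{Assumptions.}
Put $\xi_0=\varepsilon$. For $k\ge0$ let $\alpha_k=\E\xi_k$ and $\Lambda_k(\theta)=\log\E e^{\theta\xi_k}$. Let $m=\sum_{k\ge1}\alpha_k$ and $\Lambda=\sum_{k\ge1}\Lambda_k$. On $\R^{p+1}$, $|\cdot|$ denotes the maximum norm and $\mathbf 1=(1,\dots,1)$.

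\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] $\alpha_0>0$ and $0<m<1$.
\item[(b)] For every $k\ge0$ the limit $\tau_k=-\lim_{j\to\infty}j^{-1}\log\PP(\xi_k\ge j)\in(0,\infty]$ exists. Moreover $\theta_*:=\inf_{k\ge0}\tau_k>0$, and $\Lambda(\theta)<\infty$ for all $\theta<\theta_*$.
\item[(c)] There are $d>1$ and a continuous $\phi:[0,\infty)^{p+1}\to\R^q$, with $\phi(su)=s^d\phi(u)$ for $s\ge0$, such that $|\Phi(u)-\phi(u)|=o(|u|^d)$ as $|u|\to\infty$.
\end{itemize}
\end{assumption}

Given (a), condition (b) holds whenever each of $\varepsilon,\xi_1,\xi_2,\dots$ is Bernoulli, Poisson or geometric, however slowly the series $\sum_k\alpha_k$ converges. We call the model \emph{exceptional} if $\theta_*=\infty$ and $\sum_{k\ge1}\xi_k\le1$ almost surely. Equivalently, there is only one nonzero lag, its offspring law is Bernoulli, and $\varepsilon$ has all exponential moments.

\textbf{Clusters.}
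Let $Y^j_t$ count the individuals born at time $t$ who are immigrants of time $j$ or their descendants. The sequences $(Y^j_{j+t})_{t\ge0}$ are i.i.d., and $X=\sum_{j\ge1}Y^j$. Adding independent clusters for $j\le0$ gives the stationary process $X^*=\sum_{j\in\Z}Y^j$. Put
\[
\bar\Phi=\E\Phi(\bX_0^*),\qquad\Sigma=\sum_{h\in\Z}\Cov\big(\Phi(\bX_0^*),\Phi(\bX_h^*)\big).
\]
Lemma~\ref{lem:gauss} shows that the series converges absolutely and that $\E S_n/n\to\bar\Phi$. The threshold scale is
\[
b_n=n^{d/(2d-1)}.
\]

\subsection{Large deviations for nonlinear statistics}\label{sec:LD}

A \emph{profile} is a nonnegative summable sequence $(x_t)_{t\in\Z}$. A \emph{half-profile} is such a sequence indexed by $t\le0$. It describes a burst that is cut off by the end of the sample. Write $\mathbf x_t=(x_t,\dots,x_{t-p})$ and
\begin{equation}\label{Lt}
L_t(x)=\sup_{\theta<\theta_*}\Big\{\theta x_t-\sum_{k\ge1}x_{t-k}\Lambda_k(\theta)\Big\}\in[0,\infty].
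\end{equation}
The \emph{action} and the \emph{value} of a profile are
\[
\A(x)=\sum_{t\in\Z}L_t(x),\qquad Q(x)=\sum_{t\in\Z}\phi(\mathbf x_t).
\]
For a half-profile, $\A_-(x)$ and $Q_-(x)$ denote the same sums over $t\le0$. Define
\begin{equation}\label{rate}
I(z)=\inf\Big\{\A_-(x^0)+\sum_{i=1}^q\A(x^i):\ Q_-(x^0)+\sum_{i=1}^qQ(x^i)=z\Big\},
\end{equation}
where $x^0$ is a half-profile and $x^1,\dots,x^q$ are profiles, any of which may be zero.

\begin{theorem}\label{thm:LD}
Let Assumption~\ref{ass} hold, and let $c_n\gg b_n$ with $\log c_n=O(\log n)$. Then $(S_n-\E S_n)/c_n$ satisfies an LDP with speed $c_n^{1/d}$ and good rate function $I$. In particular, $S_n/n$ satisfies an LDP with speed $n^{1/d}$ and rate function $I(\cdot-\bar\Phi)$.

The infimum in \eqref{rate} is attained when it is finite. We have $I(sz)=s^{1/d}I(z)$ for $s>0$, and $I(z)\ge c|z|^{1/d}$ for some $c>0$. If the model is not exceptional, then $I(\phi(1,\rho,\dots,\rho^p))<\infty$ for all $\rho<1$ close enough to $1$. If it is exceptional, then $I(z)=\infty$ for all $z\ne0$.
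\end{theorem}

The minimizers in \eqref{rate} describe how the deviation occurs. For $F\subset\R^q$, let $\mathcal M_F$ be the set of sums $(x^0_t+\dots+x^q_t)_{t\le0}$ of families whose total value lies in $F$ and whose total action equals $\inf_FI$. The profiles $x^1,\dots,x^q$ in such a family can be translated freely. Let $\dist_\infty$ denote distance in the supremum norm.

\begin{theorem}\label{thm:shape}
In the setting of Theorem~\ref{thm:LD}, let $F$ be closed with $\inf_FI=\inf_{F^o}I<\infty$. Then for every $\eta>0$,
\[
\PP\Big(\dist_\infty\big((c_n^{-1/d}X_{n+t})_{t\le0},\mathcal M_F\big)>\eta\ \Big|\ \frac{S_n-\E S_n}{c_n}\in F\Big)\longrightarrow0 .
\]
\end{theorem}

For a scalar statistic, the variational problem involves a single burst.

\begin{corollary}\label{cor:scalar}
Let Assumption~\ref{ass} hold with $q=1$. Then $I(\pm z)=\kappa_\pm z^{1/d}$ for $z>0$, where $\kappa_\pm=\inf\{\A_-(x):Q_-(x)=\pm1\}\in(0,\infty]$. Consequently,
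\[
\lim_{n\to\infty}n^{-1/d}\log\PP(S_n/n\ge\bar\Phi+z)=-\kappa_+z^{1/d},\qquad z>0 .
\]
If the model is not exceptional and $\phi(\mathbf 1)>0$, then $\kappa_+<\infty$.
\end{corollary}

\begin{remark}
When $\varepsilon$ and all $\xi_k$ are Poisson, $X$ is the discrete-time linear Hawkes process. This model is not exceptional, and \eqref{Lt} becomes
\[
L_t(x)=x_t\log\frac{x_t}{\lambda_t}-x_t+\lambda_t,\qquad\lambda_t=\sum_{k\ge1}\alpha_kx_{t-k}.
\]
\end{remark}

\subsection{Moderate deviations for nonlinear statistics}\label{sec:MD}

Let $J(y)=\sup_{\lambda\in\R^q}\{\lambda\cdot y-\frac12\lambda\cdot\Sigma\lambda\}$. This equals $\frac12y\cdot\Sigma^{-1}y$ when $\Sigma$ is invertible.

\begin{theorem}\label{thm:MD}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] If $\sqrt n\ll c_n\ll b_n$, then $(S_n-\E S_n)/c_n$ satisfies an LDP with speed $c_n^2/n$ and good rate function $J$.
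\item[(ii)] The sequence $(S_n-\E S_n)/b_n$ satisfies an LDP with speed $n^{1/(2d-1)}$ and good rate function
\[
I_c(z)=\inf_{y\in\R^q}\{J(y)+I(z-y)\}.
\]
\end{itemize}
\end{theorem}

For a scalar statistic we can say exactly where the Gaussian rate function stops being correct.

\begin{corollary}\label{cor:threshold}
Let Assumption~\ref{ass} hold with $q=1$, $\Sigma=\sigma^2>0$ and $\kappa_+<\infty$. Put
\[
u_c=\Big(\frac{2(d-1)\kappa_+\sigma^2}{d}\Big)^{d/(2d-1)},\qquad z_c=\frac{2d-1}{2d-2}\,u_c .
\]
Then $I_c(z)=z^2/(2\sigma^2)$ for $0\le z\le z_c$, and $I_c(z)<z^2/(2\sigma^2)$ for $z>z_c$.
\end{corollary}

\subsection{Large deviations for the Yule--Walker and least squares estimators}\label{sec:est}

Let $p\ge1$, $\bar\bX_n=n^{-1}\sum_{t=1}^n\bX_t$, and
\[
\hat C_n=\frac1n\sum_{t=1}^n\bX_t\bX_t^\top-\bar\bX_n\bar\bX_n^\top,\qquad\Gamma=\Cov(\bX_0^*).
\]
For a matrix $C=(C_{ij})_{0\le i,j\le p}$, let $\pi(C)\in\R^p$ be the solution $a$ of $\sum_{j=1}^pC_{ij}a_j=C_{i0}$, $1\le i\le p$. Set $\pi(C)=0$ if this system is singular. Let $(\mathsf TC)_{ij}=C_{0,|i-j|}$. The conditional least squares estimator with an intercept is $\pi(\hat C_n)$, and the Yule--Walker estimator is $\pi(\mathsf T\hat C_n)$. Both estimate the linear prediction coefficients $a^*=\pi(\Gamma)$. For an INAR$(p)$ process, $a^*=(\alpha_1,\dots,\alpha_p)$.

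\begin{corollary}\label{cor:est}
Let Assumption~\ref{ass}(a),(b) hold, and let $I$ be given by \eqref{rate} with $\phi(u)=uu^\top$. The two estimators satisfy LDPs with speed $\sqrt n$ and respective good rate functions
\[
a\mapsto\inf\{I(z):\pi(\Gamma+z)=a\},\qquad a\mapsto\inf\{I(z):\pi(\Gamma+\mathsf Tz)=a\}.
\]
If the model is not exceptional, then for either estimator $\hat a_n$ and every sufficiently small $\delta>0$ there are $c,C>0$ such that, for large $n$,
\[
e^{-C\sqrt n}\le\PP(|\hat a_n-a^*|>\delta)\le e^{-c\sqrt n}.
\]
\end{corollary}

\begin{remark}
Let $\Psi$ be continuously differentiable near $\bar\Phi$, and let $c_n\ll n$ lie in one of the three regimes above. By exponential tightness, $\frac n{c_n}(\Psi(S_n/n)-\Psi(\E S_n/n))$ is exponentially equivalent to $\Psi'(\bar\Phi)(S_n-\E S_n)/c_n$. So all three regimes pass to smooth moment estimators. For $d=2$, the threshold is an estimation error of order $n^{-1/3}$.
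\end{remark}

\subsection{Large deviations for the Poisson INAR(1) process}\label{sec:poi}

In an exceptional model, an individual cannot multiply. A burst must be supplied by immigration, and the speed changes.

\begin{theorem}\label{thm:poi}
Let $\varepsilon$ be Poisson with mean $\alpha_0>0$, let $\xi_1$ be Bernoulli with mean $\alpha\in(0,1)$, and let $\xi_k=0$ for $k\ge2$. Put $\mu=\alpha_0/(1-\alpha)$ and $\beta=\log(1/\alpha)$.
\begin{itemize}
\item[(i)] Let $\Phi$ satisfy Assumption~\ref{ass}(c) with $\phi(\mathbf 1)\ne0$. Then $S_n/n$ satisfies an LDP with speed $n^{1/d}(\log n)^{1-1/d}$. The good rate function equals
\[
I_0(u)=\Big(\frac{d\beta u}{(d-1)^{d-1}}\Big)^{1/d}\quad\text{at the point }\bar\Phi+u\phi(\mathbf 1),\quad u\ge0,
\]
and is infinite off this half-line.
\item[(ii)] Let $\hat a_n$ be either estimator, with $p=1$. Then
\begin{align}
\lim_{n\to\infty}\frac{\log\PP(\hat a_n\ge a)}{\sqrt{n\log n}}&=-\sqrt{\frac{2\beta\mu(a-\alpha)}{1-a}},&&\alpha<a<1,\label{over}\\
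\lim_{n\to\infty}\frac{\log\PP(\hat a_n\le a)}{\sqrt n\,\log n}&=-\frac12\sqrt{\frac{\mu(\alpha-a)}{a}},&&0<a<\alpha.\label{under}
\end{align}
\end{itemize}
\end{theorem}

\section{Proof of Main Results}\label{sec:proofs}

The lemmas quoted below are proved in Section~\ref{sec:lemmas}, independently of the theorems. The constants $c,C$ depend only on the model and on $\Phi$, unless a subscript shows otherwise. Inequalities are meant for large $n$. We also use the following standard fact: for an exponentially tight sequence, matching upper and lower bounds on small balls imply the LDP \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}.

\textbf{Separating the high values.}
Let $c_n\gg\sqrt n$ with $\log c_n=O(\log n)$. Put $N=c_n^{1/d}$ and $K=\lceil\log^2n\rceil$. Then $\log N\ll K$, and $K$ is eventually smaller than any positive power of $N$. Define
\begin{gather*}
\tilde X_t=X_t\ind\{X_t>K,\ t\le n\},\qquad T_n=\sum_t\tilde X_t,\qquad\chi_n=(\tilde X_{n+t}/N)_{t\le0},\\
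S_n^K=\sum_{t=1}^n\Phi(\bX_t)\ind\{|\bX_t|\le K\},\qquad G_n=\frac{S_n^K-\E S_n^K}{c_n}.
\end{gather*}
Since $X$ is integer-valued, $S_n^K$ is a $CK^d$-Lipschitz function of $X$ for the $\ell^1$ norm. Lemma~\ref{lem:exp} gives a constant $\vartheta>0$ such that, for $u\ge0$,
\begin{equation}\label{tail}
\PP(T_n>u)\le2e^{-\vartheta u/2},\qquad\PP(X_t>u)\le Ce^{-\vartheta u},\qquad\E|S_n-S_n^K|^2\to0 .
\end{equation}

For every $\epsilon>0$ we have
\begin{equation}\label{phi}
|\phi(u)-\phi(u')|\le\epsilon|u|^d+C_\epsilon|u-u'|^d .
\end{equation}
Indeed, if $|u-u'|/|u|$ is small, this follows from homogeneity and uniform continuity on compact sets. Otherwise $|u|$ and $|u'|$ are both $O_\epsilon(|u-u'|)$. Since $\|w\|_d^d\le\|w\|_\infty^{d-1}\|w\|_1$, it follows that \emph{$Q$ and $Q_-$ are uniformly continuous for the supremum norm on $\ell^1$-bounded sets}.

At most $(p+1)T_n/K$ times $t\le n$ satisfy $|\bX_t|>K$. At these times $|\bX_t|=|\tilde\bX_t|$ and $|\bX_t-\tilde\bX_t|\le K$. At the other times $t\le n$ we have $\tilde\bX_t=0$. Assumption~\ref{ass}(c) and \eqref{phi} therefore give, for every $\epsilon>0$,
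\begin{equation}\label{high}
\big|S_n-S_n^K-c_nQ_-(\chi_n)\big|\le\epsilon\|\tilde X\|_d^d+C_\epsilon K^{d-1}T_n .
\end{equation}
On $\{T_n\le MN\}$ the right side is at most $(\epsilon M^d+o(1))c_n$. By \eqref{tail},
\begin{equation}\label{equiv}
\frac{S_n-\E S_n}{c_n}\ \text{ and }\ G_n+Q_-(\chi_n)\ \text{ are exponentially equivalent at speed }N.
\end{equation}
Also $|Q_-(\chi_n)|\le C(T_n/N)^d$, so $Q_-(\chi_n)$ is exponentially tight at speed $N$.

\textbf{Tests.}
For a finitely supported sequence $g$ with entries below $\theta_*$, let
\[
\ell_g(x)=\sum_t\Big(g_tx_t-\sum_{k\ge1}x_{t-k}\Lambda_k(g_t)\Big).
\]
Here $\sum_k|\Lambda_k(\theta)|<\infty$ for all $\theta<\theta_*$, because $\alpha_k\theta\le\Lambda_k(\theta)\le0$ when $\theta\le0$. Enumerate the rationals below $\theta_*$. A \emph{$j$-test} is a sequence $g$ supported on at most $j$ times $t\le0$, whose nonzero values are among the first $j$ of these rationals. For a half-profile $x$, let $\A_j(x)$ be the supremum of $\ell_g(x)$ over all $j$-tests. Then $\A_j\le\A_-$.

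Put $\mathsf X_n=(X_{n+t})_{t\le0}$. By the identity \eqref{mart} of Lemma~\ref{lem:exp}, every $j$-test satisfies
\begin{equation}\label{test}
\E e^{\ell_g(\mathsf X_n)}\le C_j,\qquad|\ell_g(\mathsf X_n)-N\ell_g(\chi_n)|\le C_jK .
\end{equation}
Times $t\le-n$ contribute nothing to $\ell_g(\chi_n)$, so at most $(jn+1)^j$ tests matter. Markov's inequality and a union bound give
\begin{equation}\label{union}
\PP(\A_j(\chi_n)\ge a)\le e^{-N(a+o(1))}\qquad\text{for fixed }j\text{ and }a .
\end{equation}

\subsection{Proof of large deviations}

\begin{proof}[Proof of Theorem~\ref{thm:LD}]
First we show that $\{|G_n|>\delta\}$ is negligible at speed $N$. Fix $\gamma\in(d/(2d-1),1)$. Along the $n$ with $c_n\le n^\gamma$, this follows from Lemma~\ref{lem:gauss}, because $c_n^2/n\gg N$. Along the other $n$, Lemma~\ref{lem:conc} bounds the probability by
\[
C\exp\big(-c_\delta K^{-2d}\min(c_n^2/n,\,c_n)\big),
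\]
and the minimum exceeds $N$ by a factor that is a positive power of $n$. By \eqref{equiv}, it remains to prove the bounds on small balls for $Q_-(\chi_n)$.

\emph{Upper bound.} Fix $z$, $a<I(z)$ and $M>0$. There is $j$ such that
\begin{equation}\label{force}
\|x\|_1\le M,\quad|Q_-(x)-z|\le1/j\quad\Longrightarrow\quad\A_j(x)\ge a .
\end{equation}
Otherwise a sequence of counterexamples would contradict Lemma~\ref{lem:prof}(i). Take $M$ with $\vartheta M/2>a$. Then \eqref{tail} and \eqref{union} give
\[
\PP(|Q_-(\chi_n)-z|\le1/j)\le e^{-N(a+o(1))}.
\]

\emph{Lower bound.} We prove an inequality that does not use $c_n\gg b_n$, since we need it again at the threshold. Fix a half-profile $x$ with $\A_-(x)<\infty$, a point $y\in\R^q$, and $M,\epsilon>0$. Let
\[
\Omega_n=\Big\{|G_n-y|<\delta,\ \max_{t\le n}X_t\le\eta N,\ T_n\le MN\Big\}.
\]
We claim that for all sufficiently small $\eta>0$ and all $\delta\le\epsilon/3$,
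\begin{equation}\label{lower}
\PP\big(|G_n-y|<\epsilon,\ |Q_-(\chi_n)-Q_-(x)|<\epsilon\big)\ge\PP(\Omega_n)\,e^{-N(\A_-(x)+o(1))}.
\end{equation}

Write $X=X^{\rm old}+X^{\rm new}$, where $X^{\rm old}=\sum_{1\le j\le n-K}Y^j$. The two parts are independent. We have $X^{\rm old}\le X$, with equality up to time $n-K$. Hence replacing $X$ by $X^{\rm old}$ changes $S_n^K$ by at most $CK^{d+1}$. So $\Omega_n$ implies the event $\Omega_n^{\rm old}$ that $X^{\rm old}$ satisfies the same three conditions, with $2\delta$ in place of $\delta$. By Lemma~\ref{lem:burst}, the independent event
\[
\Big\{\sum_{t\le0}|X^{\rm new}_{n+t}/N-x_t|<\eta\Big\}
\]
has probability at least $e^{-N(\A_-(x)+o(1))}$. On its intersection with $\Omega_n^{\rm old}$,
\[
|G_n-y|<3\delta,\qquad\|\chi_n-x\|_\infty\le2\eta+K/N,\qquad\|\chi_n\|_1\le M+\|x\|_1+\eta+K^2/N .
\]
The uniform continuity of $Q_-$ now gives \eqref{lower}.

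When $c_n\gg b_n$ and $y=0$, we have $\PP(\Omega_n)\to1$. If $I(z)<\infty$, Lemma~\ref{lem:prof}(ii) provides $x$ with $\A_-(x)\le I(z)$ and $Q_-(x)$ arbitrarily close to $z$. This proves the lower bound, and hence the LDP. The statement about $S_n/n$ follows because $\E S_n/n\to\bar\Phi$. Attainment, homogeneity and the lower bound on $I$ are in Lemma~\ref{lem:prof}(iii).

Finally, let $x_t=\rho^{-t}$ for $t\le0$. Then $Q_-(x)=\phi(1,\rho,\dots,\rho^p)/(1-\rho^d)$. The last two assertions follow from Lemma~\ref{lem:prof}(iv) and homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Let $a=\inf_FI$. By Theorem~\ref{thm:LD}, the conditioning event has probability $e^{-N(a+o(1))}$. Fix $M$ with $\vartheta M/2>a$. We claim that for some $j$,
\[
\|x\|_1\le M,\quad\dist(Q_-(x),F)\le1/j,\quad\dist_\infty(x,\mathcal M_F)>\eta/2\quad\Longrightarrow\quad\A_j(x)\ge a+1/j .
\]
Otherwise there are counterexamples $w^j$, and along a subsequence $Q_-(w^j)\to z\in F$. Lemma~\ref{lem:prof}(i) gives $I(z)\le a$, so $I(z)=a$. The second part of that statement then gives $\dist_\infty(w^j,\mathcal M_F)\to0$ along a further subsequence. This is a contradiction.

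Outside a negligible event, the conditioning event implies $\dist(Q_-(\chi_n),F)\le1/j$. Also $\|\mathsf X_n/N-\chi_n\|_\infty\le K/N$. By \eqref{tail} and \eqref{union}, the intersection of the conditioning event with $\{\dist_\infty(\mathsf X_n/N,\mathcal M_F)>\eta\}$ has probability at most $e^{-a'N}$ for some $a'>a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
The functionals $\A_-$ and $Q_-$ are homogeneous of degrees $1$ and $d$. Using only $x^0$ in \eqref{rate} gives $I(\pm z)\le\kappa_\pm z^{1/d}$, and Lemma~\ref{lem:prof}(ii) gives the reverse inequality. The remaining assertions follow from Theorem~\ref{thm:LD} and the continuity of $\phi$.
\end{proof}

\subsection{Proof of moderate deviations}

\begin{proof}[Proof of Theorem~\ref{thm:MD}]
(i) Here $c_n^2/n\ll N$. By \eqref{tail}, the event $\{|Q_-(\chi_n)|>\delta\}$ is negligible at speed $c_n^2/n$. The result follows from \eqref{equiv} and Lemma~\ref{lem:gauss}.

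(ii) Now $c_n=b_n$, and $c_n^2/n=N=n^{1/(2d-1)}$. We show that the exponentially tight pair $(G_n,Q_-(\chi_n))$ satisfies an LDP with speed $N$ and rate function $J(y)+I(z)$. The theorem then follows from \eqref{equiv} and the contraction principle.

Let $E$ be an event that depends only on $(X_t)_{t\in\cS}$, for a finite set $\cS$. Lemma~\ref{lem:swap} and the Lipschitz property of $S_n^K$ give
\begin{equation}\label{decouple}
\PP(E,\ |G_n-y|<\delta)\le\PP(E)\,\PP(|G_n-y|<2\delta)+\exp\big(C|\cS|-c\delta N^d/K^d\big).
\end{equation}
Since $d>1$, the last term is negligible at speed $N$, uniformly over sets $\cS$ of bounded size.

\emph{Upper bound.} Fix $(y,z)$, $a<I(z)$, $a'<J(y)$ and $\epsilon>0$. Choose $M$ with $\vartheta M/2>|a|+|a'|$, and then $j$ as in \eqref{force}. By Lemma~\ref{lem:gauss}, we can choose $\delta\le1/j$ such that $\PP(|G_n-y|<2\delta)\le e^{-a'N}$.

Let $\ell_g^R$ be $\ell_g$ with the lags $k>R$ omitted. Choose $R$ so that $|\ell_g(x)-\ell_g^R(x)|\le\epsilon\|x\|_\infty/M$ for all $j$-tests $g$. The event
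\[
E_g=\{\ell_g^R(\mathsf X_n)\ge(a-2\epsilon)N\}
\]
depends on at most $j(R+1)$ coordinates. On $\{T_n\le MN\}$ we have $\|\mathsf X_n\|_\infty\le MN$. Hence \eqref{test} and \eqref{tail} give
\[
\PP(E_g)\le C_je^{-(a-3\epsilon)N}+2e^{-\vartheta MN/2}.
\]
By \eqref{force} and \eqref{test}, the event $\{T_n\le MN,\ |Q_-(\chi_n)-z|<\delta\}$ is contained in a union of at most $(jn+1)^j$ events $E_g$. Applying \eqref{decouple} to each of them, we get
\[
\PP\big(|G_n-y|<\delta,\ |Q_-(\chi_n)-z|<\delta\big)\le e^{-N(a+a'-3\epsilon+o(1))}.
\]

\emph{Lower bound.} Let $J(y)+I(z)<\infty$, and choose $M$ with $\vartheta M/2>J(y)$. Fix $\eta>0$. Apply \eqref{decouple} to the $n$ events $\{X_t>\eta N\}$, and use \eqref{tail}, Lemma~\ref{lem:gauss} and the lower semicontinuity of $J$. For all sufficiently small $\delta$ this gives
\[
\PP\Big(|G_n-y|<\delta,\ \max_{t\le n}X_t>\eta N\Big)\le e^{-N(J(y)+\vartheta\eta/2)}.
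\]
On the other hand, $\PP(|G_n-y|<\delta)\ge e^{-N(J(y)+o(1))}$ by Lemma~\ref{lem:gauss}. Together with \eqref{tail}, these bounds give $\PP(\Omega_n)\ge e^{-N(J(y)+o(1))}$. Now \eqref{lower} and Lemma~\ref{lem:prof}(ii) give the lower bound with cost $J(y)+I(z)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For $z\ge0$ we have $I_c(z)=\inf_{u\ge0}\{(z-u)^2/(2\sigma^2)+\kappa_+u^{1/d}\}$, since a negative $u$ is worse than $u=0$. The choice $u=0$ is optimal if and only if $z\le u/2+\kappa_+\sigma^2u^{1/d-1}$ for all $u>0$. The right side has its minimum at $u_c$, where it equals $z_c$.
\end{proof}

\subsection{Proof of large deviations for the estimators}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
Apply Theorem~\ref{thm:LD} to $\Phi(u)=(u,uu^\top)$, whose leading part is $(0,uu^\top)$. By Lemma~\ref{lem:prof}(iii), allowing additional profiles does not change \eqref{rate}. Hence $\hat C_n$ satisfies an LDP with speed $\sqrt n$ and rate function $I(\cdot-\Gamma)$.

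Some $\xi_k$ has mean in $(0,1)$ and is therefore nonconstant. So the conditional variance of $X_t^*$ given its past has positive mean, and $\Gamma$ is positive definite. If $I(z)<\infty$, then $z$ is positive semidefinite. So is $\mathsf Tz$, because $\mathsf TQ(x)=Q(x)$, and $\mathsf TQ_-(x)$ is the value of the profile obtained by extending $x$ by zero. Thus $\pi$ and $\pi\circ\mathsf T$ are continuous at every point where the rate function of $\hat C_n$ is finite. This suffices for the contraction principle \cite[Theorem 4.2.1 and the remarks after it]{DZ}. The resulting good rate functions vanish only at $a^*$, which gives the upper estimate.

For the lower estimate, it is enough that they are finite at some $a\ne a^*$. Take $z=(\rho^{i+j})_{0\le i,j\le p}$. By Theorem~\ref{thm:LD}, $I(z)<\infty$ for $\rho<1$ close to $1$. The equation $\pi(\Gamma+z)=a^*$ forces $\sum_ja_j^*\rho^j=1$. The equation $\pi(\Gamma+\mathsf Tz)=a^*$ forces $a^*=(\rho,0,\dots,0)$. Each of these holds for only finitely many $\rho$.
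\end{proof}

\subsection{Proof of large deviations for the Poisson INAR(1) process}

\begin{proof}[Proof of Theorem~\ref{thm:poi}]
An immigrant and its descendants occupy an interval of times. The numbers $W_{j,i}$ of immigrants whose interval is $[j,j+i]$, for $j\ge1$ and $i\ge0$, are independent Poisson variables with means $\alpha_0(1-\alpha)\alpha^i$.

Take $c_n=n$, so that $N=n^{1/d}$, and put $v_n=N(\log n)^{1-1/d}$. By \eqref{tail} and Lemma~\ref{lem:conc}, the events $\{T_n>NK\}$ and $\{|S_n^K/n-\bar\Phi|>\epsilon\}$ are negligible at speed $N\log n$, and so also at speed $v_n$.

Let $B=NK^{-2/(d-1)}$, $r=1+2/(d-1)$ and $y_t=(X_t-B)^+\ind\{t\le n\}$. On $\{T_n\le NK\}$, the support of $y$ has at most $K^r$ points, and
\begin{equation}\label{cut}
\|\tilde X-y\|_d^d\le B^{d-1}T_n\le n/K .
\end{equation}
Since $X_t-X_{t-1}\le\varepsilon_t$, on the same event we have
\begin{equation}\label{variation}
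\sum_{t\in\Z}(y_t-y_{t-1})^-=\sum_{t\in\Z}(y_t-y_{t-1})^+\le\Xi:=\max_{\cS\subset[1,n],\ |\cS|\le K^r}\ \sum_{t\in\cS}\varepsilon_t .
\end{equation}
A union bound and the Chernoff bound for Poisson variables give, for $u>0$,
\begin{equation}\label{Xi}
\PP(\Xi\ge uN)\le(n+1)^{K^r}\Big(\frac{e\alpha_0K^r}{uN}\Big)^{uN}=e^{-(u/d+o(1))N\log n}.
\end{equation}

(i) Let $U_n=\|y\|_d^d/n$. By \eqref{variation}, $\sum_t|\mathbf y_t-y_t\mathbf 1|^d\le(2p\Xi)^d$. Combine this with \eqref{phi}, \eqref{high}, \eqref{cut} and \eqref{Xi}. For every $\epsilon>0$, outside an event negligible at speed $v_n$, we obtain
\[
|S_n/n-\bar\Phi-U_n\phi(\mathbf 1)|\le\epsilon(1+U_n).
\]
The function $I_0$ is continuous, strictly increasing and unbounded, with $I_0(0)=0$. It therefore suffices to prove that $v_n^{-1}\log\PP(U_n\ge u)\to-I_0(u)$ for each $u>0$. Indeed, this implies the LDP and exponential tightness for $U_n$, and the last display then gives exponential equivalence.

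For the lower bound, take $i=\lceil\log n/(d(d-1)\beta)\rceil$ and $h=\lceil B+(un/i)^{1/d}\rceil$. Note that $B=o(h)$. If $W_{1,i}=h$, then $U_n\ge u$. By Stirling's formula,
\[
-\log\PP(W_{1,i}=h)=h\log h+\beta hi+O(h)\sim\frac{h\log n}{d-1}\sim I_0(u)v_n .
\]

For the upper bound, fix $0<\beta''<\beta'<\beta$. For finitely supported $f\ge0$,
\[
\log\E e^{\sum_tf_tX_t}=\alpha_0(1-\alpha)\sum_{j\ge1}\sum_{i\ge0}\alpha^i\big(e^{f_j+\dots+f_{j+i}}-1\big).
\]
Take $f=\beta'\ind_{\cS}+(\log N)\ind_{\{s\}}$. Each time belongs to at most $i+1$ of the intervals $[j,j+i]$. So the right side is at most
\[
\alpha_0(|\cS|+N)\sum_{i\ge0}(i+1)\alpha^ie^{\beta'(i+1)}=C_{\beta'}(|\cS|+N).
\]
Let $H=\max_{t\le n}X_t$. Bound $e^{H\log N}$ by $\sum_{s=1}^ne^{X_s\log N}$, bound $e^{\beta''T_n}$ by $\prod_{t=1}^n(1+e^{-(\beta'-\beta'')K}e^{\beta'X_t})$, and expand the product. This gives
\[
\E e^{\beta''T_n+H\log N}\le ne^{C_{\beta'}N}\big(1+e^{C_{\beta'}-(\beta'-\beta'')K}\big)^n=e^{o(v_n)}.
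\]
If $U_n\ge u$, then $H^{d-1}T_n\ge un$. By the inequality of arithmetic and geometric means,
\[
\beta''T_n+H\log N\ge d\,(\beta''T_n)^{1/d}\Big(\frac{H\log N}{d-1}\Big)^{1-1/d}\ge(\beta''/\beta)^{1/d}I_0(u)v_n .
\]
Apply Markov's inequality and let $\beta''\uparrow\beta$.

(ii) Now $d=2$, $p=1$ and $\Phi(u)=(u,uu^\top)$. The matrix $\Gamma$ has diagonal entries $\mu$ and off-diagonal entries $\alpha\mu$. By (i), $\hat C_n$ satisfies an LDP whose rate function is $\sqrt{2\beta u}$ at $\Gamma+u\mathbf 1\mathbf 1^\top$ and infinite elsewhere. At this matrix both estimators are continuous and equal $(\alpha\mu+u)/(\mu+u)$. This ratio is strictly increasing in $u$, and equals $a$ at $u=\mu(a-\alpha)/(1-a)$. Contraction gives \eqref{over}.

We turn to \eqref{under}. The entries of $\bX_t\bX_t^\top-\mathbf y_t\mathbf y_t^\top$ are bounded by $2B|\bX_t|$. On $\{T_n\le NK\}$, the sum of these bounds over the times $t\le n$ with $|\bX_t|>K$ is at most $4BT_n\le4n/K$. So, outside an event negligible at speed $\sqrt n\log n$, every entry of $\hat C_n-\Gamma-n^{-1}\sum_{t\le n}\mathbf y_t\mathbf y_t^\top$ is at most $\epsilon$ in absolute value. For either estimator, $\hat a_n\le a$ then implies
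\[
n\big(\mu(\alpha-a)-2\epsilon\big)\le a\sum_ty_t^2-\sum_ty_ty_{t-1}\le\frac a2\sum_{t\in\Z}(y_t-y_{t-1})^2\le a\,\Xi^2 .
\]
Here we used $a<1$ and \eqref{variation}. The upper bound in \eqref{under} follows from \eqref{Xi}.

For the lower bound, fix $u>\mu(\alpha-a)/a$. Remove the $W_{1,0}$ immigrants who are present only at time $1$. The remaining process is independent of $W_{1,0}$. It differs from $X$ only at time $1$, so its sample covariance matrix tends to $\Gamma$ in probability. Conditionally on $W_{1,0}=\lceil\sqrt{un}\,\rceil$, we therefore have $\hat C_n\to\Gamma+u\,\mathrm{Id}$ and $\hat a_n\to\alpha\mu/(\mu+u)<a$ in probability. The conditioning event has probability $e^{-(\sqrt u/2+o(1))\sqrt n\log n}$. Let $u\downarrow\mu(\alpha-a)/a$.
\end{proof}

\subsection{Technical Lemmas}\label{sec:lemmas}

Assumption~\ref{ass} holds throughout. Let $Z_j=\|Y^j\|_1$ and $Z=Z_1$, and let $\cG_j=\sigma(Y^1,\dots,Y^j)$. By convexity and dominated convergence, $\Lambda(\theta)/\theta\to m$ as $\theta\downarrow0$. Fix $\bar\theta\in(0,\theta_*)$ with $\Lambda(\bar\theta)<\bar\theta$, and put $\vartheta=\bar\theta-\Lambda(\bar\theta)$.

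The first lemma uses a linearized form of the backward recursion in \cite{Yu,Yao}.

\begin{lemma}\label{lem:exp}
For $g_1,\dots,g_n<\theta_*$,
\begin{equation}\label{mart}
\E\exp\sum_{t=1}^n\Big(g_tX_t-\sum_{k\ge1}X_{t-k}\Lambda_k(g_t)\Big)=\exp\sum_{t=1}^n\Lambda_0(g_t).
\end{equation}
Moreover, $\E\exp(\vartheta\sum_{t\in\cS}X_t)\le e^{C|\cS|}$ for every finite set $\cS$, $\E e^{\vartheta Z}<\infty$, and \eqref{tail} holds.
\end{lemma}

\begin{proof}
Given the past, $X_t$ has logarithmic moment generating function $\Lambda_0+\sum_kX_{t-k}\Lambda_k$. Successive conditioning gives \eqref{mart}.

Put $\lambda_k=\Lambda_k(\bar\theta)/\bar\theta$. Then $\Lambda_k(\theta)\le\lambda_k\theta$ on $[0,\bar\theta]$, and $\sum_{k\ge1}\lambda_k=1-\vartheta/\bar\theta$. For $\cS\subset[1,n]$, define backwards $g_t=\vartheta\ind_{\cS}(t)+\sum_{k=1}^{n-t}\lambda_kg_{t+k}$. Induction gives $0\le g_t\le\bar\theta$, and summation gives $\sum_tg_t\le\bar\theta|\cS|$. The exponent on the left of \eqref{mart} is at least $\vartheta\sum_{t\in\cS}X_t$, and the right side is at most $e^{\Lambda_0(\bar\theta)|\cS|}$. The same computation with $\cS=[1,n]$ and immigration only at time $1$ gives $\E e^{\vartheta Z}\le e^{\Lambda_0(\bar\theta)}$, on letting $n\to\infty$.

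Next, $e^{\vartheta T_n/2}\le\prod_{t=1}^n(1+e^{-\vartheta K/2}e^{\vartheta X_t})$. Expanding the product gives
\[
\E e^{\vartheta T_n/2}\le(1+e^{C-\vartheta K/2})^n\to1 .
\]
Markov's inequality now yields both tail bounds in \eqref{tail}. The second of them implies $\E|S_n-S_n^K|^2\le Cn^2e^{-cK}\to0$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $F$ be a real function of $(Y^1,\dots,Y^n)$ that changes by at most $L(\|y\|_1+\|y'\|_1)$ when one argument $y$ is replaced by $y'$. Then, for $u>0$,
\[
\PP(|F-\E F|>Lu)\le2\exp\big(-c\min(u^2/n,\,u)\big).
\]
\end{lemma}

\begin{proof}
The increments $D_j=\E[F|\cG_j]-\E[F|\cG_{j-1}]$ satisfy $|D_j|\le L(Z_j+\E Z)$. The variable $Z_j$ is independent of $\cG_{j-1}$ and has an exponential moment. Hence, for $|s|L\le c$, Taylor's formula gives
\begin{equation}\label{taylor}
\log\E[e^{sD_j}|\cG_{j-1}]=\frac{s^2}2\E[D_j^2|\cG_{j-1}]+O(|s|^3L^3)\le Cs^2L^2,
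\end{equation}
with a deterministic implied constant. Thus $\E e^{s(F-\E F)}\le e^{Cns^2L^2}$. Apply Markov's inequality and optimize over $s$.
\end{proof}

The next proof derives moderate deviations from concentration of the predictable quadratic variation, as in \cite{Dembo} and \cite{WangZhu}.

\begin{lemma}\label{lem:gauss}
The series defining $\Sigma$ converges absolutely, $\E S_n/n\to\bar\Phi$, and $\Cov(S_n^K)/n\to\Sigma$. If $\sqrt n\ll c_n\le n^\gamma$ for some $\gamma<1$, then $G_n$ satisfies an LDP with speed $c_n^2/n$ and good rate function $J$.
\end{lemma}

\begin{proof}
The law of $X_t$ increases to that of $X_0^*$, which therefore has an exponential moment. Also $X_t\le X_t^*$ and $\PP(X_t\ne X_t^*)\to0$. Hence $\Phi(\bX_t)-\Phi(\bX_t^*)\to0$ in $L^2$. In particular, $\E S_n/n\to\bar\Phi$.

Put $\zeta_t^j=|\bY_t^j|^d+\E|\bY_t^j|^d$. By translation invariance of the cluster laws, for every $t$,
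\begin{equation}\label{zeta}
\sum_{j\in\Z}\sum_{s\in\Z}\E[\zeta_t^j\zeta_s^j]=\E\Big(\sum_s\zeta_s^0\Big)^2\le C\,\E Z^{2d}<\infty .
\end{equation}
For nonnegative integer vectors, $|\Phi(u+w)-\Phi(u)|\le C(1+|u|)^d|w|^d$. Write $X^{<j}=\sum_{1\le i<j}Y^i$. The $j$th increment of the martingale $\E[\Phi(\bX_t)|\cG_j]$ is then bounded by $C(1+|\bX_t^{<j}|)^d\zeta_t^j$. The process $X^{<j}$ is independent of $Y^j$ and has uniformly bounded moments. Orthogonality of the increments gives
\[
\big|\Cov(\Phi(\bX_t),\Phi(\bX_{t+h}))\big|\le C\sum_{j\in\Z}\E[\zeta_0^j\zeta_h^j],
\]
which is summable in $h$ by \eqref{zeta}. Dominated convergence shows that $\Sigma$ converges absolutely and that $\Cov(S_n)/n\to\Sigma$. By \eqref{tail}, $\Cov(S_n^K)/n$ has the same limit.

Fix $\lambda\in\R^q$. Put $F=\lambda\cdot(S_n^K-\E S_n^K)$ and $f(u)=\lambda\cdot\Phi(u)\ind\{|u|\le K\}$. Lemma~\ref{lem:conc} applies to $F$ with $L=C_\lambda K^d$, and we may assume $2|f|\le L$. Let $D_j$ be the martingale increments of $F$, and let $V=\sum_{j=1}^n\E[D_j^2|\cG_{j-1}]$. Then $\E V/n\to\sigma^2:=\lambda\cdot\Sigma\lambda$.

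We check that Lemma~\ref{lem:conc} also applies to $V$, with constant $CL^2$. Write $X^{>j}=\sum_{i>j}Y^i$. Then $D_j=\Delta_j(X^{<j},Y^j)$, where
\[
\Delta_j(w,y)=\sum_{t=1}^n\E\big[f(\mathbf w_t+\mathbf y_t+\bX_t^{>j})-f(\mathbf w_t+\bY_t^j+\bX_t^{>j})\big].
\]
At $y=Y^j$, the $t$th term is bounded by $L\zeta_t^j$. It depends on $w$ only through $\mathbf w_t$. For integer sequences $w,w'$ we therefore have
\[
\big|\E\Delta_j(w,Y^j)^2-\E\Delta_j(w',Y^j)^2\big|\le4L^2\sum_t|\mathbf w_t-\mathbf w_t'|\sum_s\E[\zeta_t^j\zeta_s^j].
\]
Changing one cluster $Y^i$ changes all $X^{<j}$ with $j>i$ by the same sequence. Summing over $j$ and using \eqref{zeta} proves the claim. Hence the event $E=\{|V-n\sigma^2|>\epsilon n\}$ has probability at most $2e^{-c_\epsilon n/L^4}$.

Put $s=c_n/n\le n^{\gamma-1}$. By \eqref{taylor} and successive conditioning,
\[
\E e^{sF-s^2V/2}=e^{O(ns^3L^3)}=e^{o(ns^2)}.
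\]
By the Cauchy--Schwarz inequality, $\E[e^{sF};E]\le e^{Cns^2L^2}\PP(E)^{1/2}$. This is negligible at speed $ns^2$, because $s^2L^6\to0$. Since $V\ge0$, the same holds for $\E[e^{sF-s^2V/2};E]$. Off $E$ we can replace $V$ by $n(\sigma^2\pm\epsilon)$. As $\epsilon$ is arbitrary,
\[
\frac1{ns^2}\log\E e^{sF}\to\frac12\lambda\cdot\Sigma\lambda .
\]
The limit is finite and differentiable on $\R^q$, so the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the LDP.
\end{proof}

\begin{lemma}\label{lem:swap}
For every finite set $\cS$ of times there is a copy $X'$ of $X$, on an enlarged probability space, which is independent of $(X_t)_{t\in\cS}$ and satisfies $\E e^{\vartheta\|X-X'\|_1/2}\le e^{C|\cS|}$.
\end{lemma}

\begin{proof}
Let $(\hat Y^j)$ be an independent copy of $(Y^j)$, with sizes $\hat Z_j$. Call $j$ \emph{marked} if $Y^j$ or $\hat Y^j$ is nonzero somewhere on $\cS$. Exchange $Y^j$ and $\hat Y^j$ for every unmarked $j$. The marking is symmetric in the two clusters, so this operation preserves the joint law. It also changes no value on $\cS$.

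Let $X'$ be the sum over $j\ge1$ of the second family after the exchange. It is a copy of $X$. It is independent of the sum of the first family after the exchange, and that sum agrees with $X$ on $\cS$. Also $\|X-X'\|_1\le\sum_{j\text{ marked}}(Z_j+\hat Z_j)$. Therefore
\begin{align*}
\E e^{\vartheta\|X-X'\|_1/2}&\le\prod_{j\ge1}\Big(1+\E\Big[e^{\vartheta(Z_j+\hat Z_j)/2}\sum_{t\in\cS}(Y_t^j+\hat Y_t^j)\Big]\Big)\\
&\le\exp\big(2|\cS|\,\E[Ze^{\vartheta Z/2}]\,\E e^{\vartheta Z/2}\big).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:prof}
\begin{itemize}
\item[(i)] Let $w^j$ be half-profiles, with $j\to\infty$ along some sequence. Suppose that $\sup_j\|w^j\|_1<\infty$, $Q_-(w^j)\to z$ and $\limsup_j\A_j(w^j)\le a<\infty$. Then $I(z)\le a$. If $I(z)=a$, there are a minimizer $(x^0,\dots,x^q)$ in \eqref{rate} and integers $t_i^j$, with $t_0^j=0$, such that $\sup_{t\le0}|w_t^j-\sum_{i=0}^qx^i_{t-t_i^j}|\to0$ along a subsequence.
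\item[(ii)] If $I(z)<\infty$, there are half-profiles $w^j$ with $\A_-(w^j)\le I(z)$ and $Q_-(w^j)\to z$.
\item[(iii)] $I$ is a good rate function, it is homogeneous of degree $1/d$, and $I(z)\ge c|z|^{1/d}$. The infimum in \eqref{rate} is attained when finite. It is unchanged if countably many profiles are allowed.
\item[(iv)] In an exceptional model, every profile or half-profile of finite action is zero. In any other model, $\A_-((\rho^{-t})_{t\le0})<\infty$ for all $\rho<1$ close enough to $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I'$ be the infimum in \eqref{rate} over countable families $(x^i)_{i\ge0}$ with $\sum_i\|x^i\|_1<\infty$. Each $L_t$ is a supremum of linear functionals, so it is subadditive and homogeneous of degree one. Taking $\theta=\bar\theta$ in \eqref{Lt} shows that $\A(x)$ and $\A_-(x)$ are at least $\vartheta\|x\|_1$. The values $|Q(x)|$ and $|Q_-(x)|$ are at most $C\|x\|_1^d$. Hence $I'$ is homogeneous of degree $1/d$, and $I'(z)\ge c|z|^{1/d}$.

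\emph{Step 1: gluing.} Take a family $(x^i)$ and integers $t_i^j\le0$, with $t_0^j=0$ and $|t_i^j-t_{i'}^j|\to\infty$ for $i\ne i'$. Define $w^{j,r}_t=\sum_{i\le r}x^i_{t-t_i^j}$ for $t\le0$. Then
\begin{equation}\label{glue}
\A_-(w^{j,r})\le\A_-(x^0)+\sum_{i=1}^r\A(x^i),\qquad\lim_{j\to\infty}Q_-(w^{j,r})=Q_-(x^0)+\sum_{i=1}^rQ(x^i).
\end{equation}
The inequality holds because $L_t$ is subadditive and nonnegative. The limit is clear for finitely supported profiles, and follows in general from uniform continuity. So any family with total action $a$ and total value $z$ yields half-profiles with action at most $a$ and values tending to $z$.

\emph{Step 2: extraction.} Let $w^j$ be as in (i), with $\|w^j\|_1\le M$. Put $s_0^j=0$. Choose distinct times $s_1^j,s_2^j,\dots\le0$ successively, each maximizing $w^j$ among the times not yet chosen in this list. Along a subsequence, every difference $s_k^j-s_l^j$ is eventually constant or tends to $\pm\infty$. Call $k$ and $l$ equivalent in the first case. Pick one representative from each class, starting with $0$, and denote the corresponding times by $t_0^j=0,t_1^j,\dots$.

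Along a further subsequence, $w^j_{t_i^j+\cdot}$ converges pointwise to a limit $x^i$ for every $i$. Here $x^0$ is a half-profile and the other limits are profiles. If there are only finitely many classes, complete the family with zero profiles. By Fatou's lemma, $\sum_i\|x^i\|_1\le M$. We claim that
\begin{equation}\label{approx}
\lim_{r\to\infty}\limsup_{j\to\infty}\|w^j-w^{j,r}\|_\infty=0 .
\end{equation}
Fix $k$, and take any $r$ such that the classes numbered $0,\dots,r$ contain $1,\dots,k$. For $R$ large, the windows $t_i^j+[-R,R]$, $i\le r$, eventually contain $s_1^j,\dots,s_k^j$, and $\sum_{i\le r}\sup_{|t|>R}x_t^i\le M/k$. Inside the windows, $w^j-w^{j,r}\to0$. Outside them, both sequences lie in $[0,M/k]$. This proves \eqref{approx}. By \eqref{glue}, \eqref{approx} and uniform continuity, the family has total value $z$.

Next take finitely supported rational sequences $g^0,\dots,g^r$ with entries below $\theta_*$, with $g^0$ supported on $t\le0$. For large $j$, the translates $g^i_{\cdot-t_i^j}$ have disjoint supports, and their sum $g$ is a $j$-test. Dominated convergence gives $\ell_g(w^j)\to\sum_{i\le r}\ell_{g^i}(x^i)$, so this sum is at most $a$. The expression in \eqref{Lt} is continuous in $\theta$, so rational $\theta$ suffice there. Taking suprema shows that the family has total action at most $a$. Thus $I'(z)\le a$.

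\emph{Step 3: minimizers.} Let $z_j\to z$ and $I'(z_j)\to a<\infty$. Step 1 gives $w^j$ with $\A_-(w^j)\le I'(z_j)+1/j$ and $|Q_-(w^j)-z_j|\le1/j$. These half-profiles are bounded in $\ell^1$. Step 2 then gives a family with value $z$ and action at most $a$. Hence $I'$ is lower semicontinuous. Taking $z_j=z$ shows that the infimum is attained.

Suppose that a minimizing family has $q+1$ nonzero profiles, say $x^1,\dots,x^{q+1}$. Choose $v\ne0$ with $\sum_{i=1}^{q+1}v_iQ(x^i)=0$. For small $|s|$, replacing $x^i$ by $(1+sv_i)^{1/d}x^i$ preserves the total value. Since $0<\A(x^i)<\infty$, the total action is strictly concave in $s$, and so is not minimal at $s=0$. Thus every minimizing family has at most $q$ nonzero profiles, and $I'=I$. Together with \eqref{approx}, this proves (i), (ii) and (iii).

\emph{Step 4: proof of (iv).} In an exceptional model with nonzero lag $k$, we have $\Lambda_k(\theta)\le\theta$ for $\theta\ge0$. So $L_t(x)<\infty$ forces $x_t\le x_{t-k}$. A nonnegative summable sequence with this property is zero.

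Otherwise let $x_t=\rho^{-t}$, so that $\A_-(x)=L_0(x)/(1-\rho)$. We must bound $\theta-\sum_k\rho^k\Lambda_k(\theta)$ from above for $\theta<\theta_*$. For $\theta\le0$ it is nonpositive, because $\Lambda_k(\theta)\ge\alpha_k\theta$. For $\theta\ge0$ it is at most $\theta_*$, which suffices if $\theta_*<\infty$. If $\theta_*=\infty$, then with positive probability an individual has two distinct children, at some fixed lags $k_1\le k_2$. Hence $\sum_k\rho^k\Lambda_k(\theta)\ge(\rho^{k_1}+\rho^{k_2})\theta-C\ge\theta-C$ for $\theta\ge0$ and $\rho$ close to $1$.
\end{proof}

The last lemma shows that every half-profile of finite action can be grown from an empty history.

\begin{lemma}\label{lem:burst}
Let $N\to\infty$ with $\log N\ll K\ll N$. Let $X$ follow the dynamics \eqref{model}, shifted so that $X_t=0$ for $t\le-K$ and immigration starts at time $1-K$. For every half-profile $x$ with $\A_-(x)<\infty$ and every $\eta>0$,
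\[
\liminf_{N\to\infty}\frac1N\log\PP\Big(\sum_{t\le0}|X_t/N-x_t|<\eta\Big)\ge-\A_-(x).
\]
\end{lemma}

\begin{proof}
If $x=0$, the probability tends to one, because $\E\sum_{t\le0}X_t\le CK$. By Lemma~\ref{lem:prof}(iv), we may therefore assume that the model is not exceptional. Fix an integer $R\ge1$ and $\delta>0$. We will let $N\to\infty$, then $\delta\to0$, and then $R\to\infty$. Put $e_R=\sum_{t<-R}x_t$.

\emph{Step 1: splitting the action.} For $-R\le t\le0$, let $\mathcal I_t=\{1\le k\le t+R:x_{t-k}>0\}$. Let $B_t(\theta)=\sum_{k>t+R}x_{t-k}\Lambda_k(\theta)$ for $\theta<\theta_*$, and $B_t(\theta)=\infty$ otherwise. Then $L_t(x)$ is the convex conjugate of $B_t+\sum_{k\in\mathcal I_t}x_{t-k}\Lambda_k$, evaluated at $x_t$.

For finitely many proper convex functions that are all finite near $0$, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained \cite[Theorem 16.4]{Rock}. Denote conjugates by a star. There are thus numbers $u_t$ and $z_{t,k}$ such that
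\[
x_t=u_t+\sum_{k\in\mathcal I_t}x_{t-k}z_{t,k},\qquad L_t(x)=B_t^*(u_t)+\sum_{k\in\mathcal I_t}x_{t-k}\Lambda_k^*(z_{t,k}).
\]
All these conjugates are infinite on the negative half-line, so $z_{t,k}\ge0$ and $0\le u_t\le x_t$. Set $u_t=0$ for $t<-R$, and let $a_R=\sum_{t,k}x_{t-k}\Lambda_k^*(z_{t,k})\ge0$. Since $B_t^*(u_t)\ge\theta u_t-B_t(\theta)$,
\begin{equation}\label{split}
a_R+\theta\|u\|_1\le\A_-(x)+\Lambda(\theta)e_R,\qquad0\le\theta<\theta_* .
\end{equation}
If $\theta_*=\infty$, this shows that $a_R\le\A_-(x)$ and that $\|u\|_1\to0$ as $R\to\infty$. If $\theta_*<\infty$, it shows that $\limsup_R(a_R+\theta_*\|u\|_1)\le\A_-(x)$, because $\|u\|_1\le\|x\|_1$.

\emph{Step 2: main individuals.} The individual with label $l$ at time $s$ has offspring numbers $(\xi_l^{(s+k,k)})_{k\ge1}$. These variables are defined whether or not $l\le X_s$. Put $y_t=\lfloor Nx_t\rfloor$ for $-R\le t\le0$, and $y_t=0$ otherwise. Call the labels $1,\dots,y_t$ at time $t$ \emph{main}. Let $V_t$ be the total number of children at time $t$ of all main labels, so that $V_t=0$ for $t\le-R$. Let
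\[
E_1=\{|V_t-N(x_t-u_t)|\le\delta N\text{ for }-R\le t\le0\}.
\]
The lower bound in Cram\'er's theorem \cite[Theorem 2.2.3]{DZ}, applied to the finitely many independent sums indexed by $(t,k)$, gives $\PP(E_1)\ge e^{-N(a_R+o(1))}$.

\emph{Step 3: auxiliary individuals.} Put $\bar u_t=u_t+\delta$ for $-R\le t\le0$, and $\bar u_t=0$ otherwise. For $-K<t\le0$ we will choose a deterministic $y_t'$ and call the next $y_t'$ labels \emph{auxiliary}. Let $V_t'$ be $\varepsilon_t$ plus the number of children at time $t$ of auxiliary labels. We construct an event $E_2$, depending only on the immigration and on the offspring of auxiliary labels, on which
\begin{equation}\label{supply}
V_t'\ge y_t'+N\bar u_t\quad(-K<t\le0),\qquad\sum_{-K<t\le0}(V_t'-Nu_t)\le N(\omega+o(1)).
\end{equation}
Here $\omega=\omega(R,\delta)$ will tend to zero in our order of limits. Fix $j_0\ge1$ with $\PP(\varepsilon=j_0)>0$.

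Suppose first that $\theta_*=\infty$. Fix a finitely supported offspring vector that has positive probability and contains two distinct children, at lags $k_1\le k_2$. Choose $\rho<1$ with $\rho^{k_2}\ge3/4$, and put
\[
h_t=2\sum_{s\ge t}\rho^{s-t}\bar u_s,\qquad y_t'=\lceil Nh_t\rceil .
\]
Then $h_{t-k_1}+h_{t-k_2}\ge\frac32h_t\ge h_t+\bar u_t$, and $\sum_th_t\le C\|\bar u\|_1$. Let $E_2$ be the event that $\varepsilon_t=j_0$ for $-K<t\le0$ and that every auxiliary label has the fixed offspring vector. If $t-k_2>-K$, then on $E_2$
\[
V_t'\ge1+Nh_t+N\bar u_t\ge y_t'+N\bar u_t .
\]
At the first $k_2$ times we have $\bar u_t=0$ and $y_t'=1$, because $N\rho^K\to0$, so the immigrants suffice. Thus \eqref{supply} holds with $\omega=C\|\bar u\|_1$. There are at most $CN\|\bar u\|_1+K$ auxiliary labels, so
\[
\PP(E_2)\ge e^{-N(C\|\bar u\|_1+o(1))}.
\]

Suppose next that $\theta_*<\infty$. Choose $k\ge0$ with $\tau_k<\theta_*+\delta$, and take $y_t'=1$. For each $t\in[-R,0]$, single out one variable. It is $\varepsilon_t$ if $k=0$, and otherwise it is the number of children at time $t$ of the auxiliary label of time $t-k$. On $E_2$ we require that this variable lie in $[N(\bar u_t+\delta),N(\bar u_t+2\delta))$. We also require that the other $\varepsilon_t$ with $-K<t\le0$ equal $j_0$, and that all other offspring numbers of auxiliary labels vanish. These last two requirements cost a factor $e^{-O(K)}$, since an individual is childless with probability at least $1-m$. Now \eqref{supply} holds with $\omega=3(R+1)\delta$. By the definition of $\tau_k\in(0,\infty)$,
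\[
\PP(E_2)\ge\exp\Big(-N\big[(\theta_*+\delta)(\|u\|_1+2(R+1)\delta)+o(1)\big]\Big).
\]

In both cases, $E_1$ and $E_2$ are independent. Put $E=E_1\cap E_2$. By the consequences of \eqref{split}, $-N^{-1}\log\PP(E)$ has upper limit at most $\A_-(x)$ in our order of limits.

\emph{Step 4: the surplus.} On $E$ we have $V_t+V_t'\ge y_t+y_t'$ for $-K<t\le0$. By induction on $t$, all main and auxiliary individuals are really born, and $X_t\ge V_t+V_t'$. The remaining births at time $t$ come from the other labels. Their offspring numbers at time $t$ are independent of $E$ and the past taken together. So the nonnegative numbers $\pi_t=\E[X_t-y_t\mid E]$ satisfy
\[
\pi_t\le\E[V_t+V_t'-y_t\mid E]+\sum_{k\ge1}\alpha_k\pi_{t-k}.
\]
Summing over $t$, and using $E_1$ and \eqref{supply}, we obtain
\[
\E\Big[\sum_{t\le0}|X_t/N-x_t|\ \Big|\ E\Big]\le e_R+\frac{\omega+(R+1)\delta}{1-m}+o(1).
\]
The right side is below $\eta/2$ when $R$ is large, $\delta$ is small and $N$ is large. By Markov's inequality, the event in the lemma then has probability at least $\PP(E)/2$.
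\end{proof}

\end{document}
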